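# The Memory Cost of Dual Free Variance Reduction: Tight Bounds in Bits for Non-convex and Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual free stochastic dual coordinate ascent evaluates one gradient per sample, but keeps a table of $n$ vectors in $\mathbb R^d$. SVRG needs no table, but evaluates two gradients per sample. We determine what is possible with one gradient per sample and a smaller memory. Suppose that the data are read in randomly ordered passes, the condition number is $\kappa$, and the memory has $Md$ bits. For a convex sum of non-convex losses and $M\le n^{2/3}$, the optimal number of passes is $\tilde\Theta(1+\sqrt\kappa/M^{1/4})$. For convex losses and $M\le n$, it is $\tilde\Theta(1+\sqrt{\kappa/M})$. Both lower bounds hold in high dimension for all $M\le n$ and for every randomized algorithm, however it encodes what it stores. In particular, without a table or a second gradient, no method improves on full-batch accelerated gradient descent by more than logarithmic factors.

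## 1 Introduction

We study the regularized finite-sum problem

$$\min_{w\in\mathbb R^d}P(w):=\frac1n\sum_{i=1}^n\phi_i(w)+\frac\lambda2\|w\|^2. \tag{1}$$

The losses are 1-smooth, their average $f$ is convex, and $\kappa=1/\lambda$. In regression and classification each $\phi_i$ is convex. In other applications, such as principal component analysis by shift-and-invert [1], only $f$ is.

Dual free stochastic dual coordinate ascent (dfSDCA) [2] uses $\tilde O(n+\kappa)$ gradients in the first case and $\tilde O(n+\kappa^2)$ in the second. Huo and Huang [3] developed an asynchronous distributed version. They attribute its advantage over SVRG [4] to its single gradient per sample, and they point out the price, which is $O(nd)$ storage. The same choice separates SAGA [5] from SVRG; see the survey [6]. Several methods reduce the storage by recomputing gradients or by grouping samples [7–9]. We ask how much storage is necessary.

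Existing lower bounds do not answer this question. Those for finite sums [10–13] ignore memory. Those for memory concern noiseless or low-noise regression [14], or a single non-smooth function [15,16]. We know of no published memory lower bound for variance reduction.

We prove the following pass complexities, up to logarithmic factors.

| Losses | Memory | Optimal number of passes |
|---|---|---|
| non-convex, with convex average | $Md$ bits, $M\le n^{2/3}$ | $1+\sqrt\kappa/M^{1/4}$ |
| non-convex, every average of at least $n/2$ losses convex | $Md$ bits, $M\le n$ | $1+\sqrt\kappa/M^{1/4}$ |
| convex | $Md$ bits, $M\le n$ | $1+\sqrt{\kappa/M}$ |

The difficulty is that memory is counted in bits. A method may keep a few coordinates of every gradient, their low-order digits, or a joint hash. It then obtains weak estimates of many hidden directions. In the usual chain constructions, a weak estimate can be rescaled to open the next link, so counting opened links does not give the right exponent.

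We instead plant a chain in random matrices. We show that the correlations of an arbitrary algorithm with this chain obey a linear recursion. We then use the memory bound to control all powers of the recursion's kernel.

Several ingredients have precedents. Planted random matrices give query lower bounds in [17], and [12] spreads a hidden direction weakly over all components. Our kernel is an analogue of the response function in dynamical mean-field theory [18], here derived without any continuity assumption on the algorithm. We also use the chain-rule argument behind correlation rounding [19] and sequential symmetrization [20]. The upper bound combines SVRG, proximal acceleration [21] and the swapping argument of [22].

## 2 Preliminary

### 2.1 A Table or a Second Gradient

The search directions of dfSDCA and SVRG are, respectively,

$$\nabla\phi_i(w)+\alpha_i\qquad\text{and}\qquad\nabla\phi_i(w)-\nabla\phi_i(\tilde w)+\nabla f(\tilde w)+\lambda w.$$

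Both cancel the part of $\nabla\phi_i(w)$ that persists at the minimizer $w^*$. The first reads the correction $\alpha_i$ from a table, and the second recomputes it.

### 2.2 One-Gradient Methods with Bounded Memory

Each *pass* presents the indices $1,\dots,n$ in a fresh uniformly random order. A method with $R\ge1$ passes makes $T=nR$ steps. Between steps it keeps a state of $S$ bits. At step $t$ it sees the index $i_t$, chooses one query point, receives a gradient of $\phi_{i_t}$ there, and updates its state.

Queries, updates and the output may be arbitrary measurable functions. They have free access to a random seed and to all indices seen so far. In a parameter server, this describes $n$ workers that report once per round in an unpredictable order, with $S$ counting the storage of the whole cluster.

Gradients have finite precision. In pass $e$, the answer to a query $w$ is $g_{e,i}(w)$. These maps are fixed in advance and satisfy $\|g_{e,i}(w)-\nabla\phi_i(w)\|\le\nu$. A method *succeeds* on a class if, for every problem in the class and all such maps, its output satisfies $P(\hat w)-P(w^*)\le\varepsilon$ with probability at least $2/3$.

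The letters $c,C$ denote positive absolute constants. Throughout,

$$n\ge n_0,\quad\kappa\ge1,\quad\varepsilon\le(n\kappa)^{-3},\quad\ell=\log\frac1\varepsilon,\quad\nu=\varepsilon^{c_0},\quad S\ge C_0d\ell,\quad M=\min\{n,S/d\},$$

where $n_0,c_0,C_0$ are sufficiently large constants. We write $R^*$ for the least number of passes of a successful method.

## 3 Variance Reduction with a Partial Table

The method has a table size $m\le n/2$ and a parameter $\beta>0$. Given a center $y$, put

$$F_i(w)=\phi_i(w)+\frac\lambda2\|w\|^2+\frac\beta2\|w-y\|^2,\qquad F=\frac1n\sum_iF_i,\qquad\gamma=\lambda+\beta.$$

### 3.1 Update the Table and the Inner Variable

**Algorithm 1** (one round, started at $\tilde w$).

1. In the first pass, query every sample at $\tilde w$ and accumulate $\nabla F(\tilde w)$. Store $\nabla F_i(\tilde w)$ for the first $m$ arrivals.
2. In the second pass, start from $w_0=\tilde w$. When the $r$-th stored sample $j_r$ arrives, set
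$$g_r=\nabla F_{j_r}(w_{r-1})-\nabla F_{j_r}(\tilde w)+\nabla F(\tilde w),\qquad w_r=w_{r-1}-\eta g_r.$$
3. Return the average of $w_0,\dots,w_{m-1}$.

### 3.2 Update the Global Variable

**Algorithm 2.** Set $x_0=y_0=0$. For $k=1,\dots,\lceil C\ell\sqrt{\gamma/\lambda}\rceil$:

1. Obtain $x_k$ by $\lceil C\ell\rceil$ successive rounds with center $y_{k-1}$, started at $y_{k-1}$.
2. Set $y_k=x_k+\frac{\sqrt\gamma-\sqrt\lambda}{\sqrt\gamma+\sqrt\lambda}(x_k-x_{k-1})$.

The output is the last $x_k$.

## 4 Complexity Analysis

**Assumption 1 (Smoothness).** Each $\nabla\phi_i$ is 1-Lipschitz, $\|\nabla\phi_i(0)\|\le1$, and $f$ is convex.

**Assumption 2 (Convex halves).** Every average of at least $n/2$ of the losses is convex.

**Assumption 3 (Convexity).** Every $\phi_i$ is convex.

Assumption 1 is always in force. The other two apply only where stated. Lemmas 1–4 are proved in Appendix A.

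**Lemma 1.** Let $C\le m\le n/2$. Take $\beta=C/m$ under Assumption 3. Take $\beta=C/\sqrt m$ if Assumption 2 holds or $m\le n^{2/3}$. With a suitable $\eta$, Algorithm 2 succeeds using $O(md\ell)$ bits and $O(\ell^2\sqrt{1+\beta\kappa})$ passes.

**The hard instances.** Let $p=\min\{c_1,C_2/\lceil M\rceil\}$, with $c_1$ small and $C_2$ large. Since $n\ge n_0$, we have $p\ge C_2/n$. Set

$$(\mu,q)=(p,p)\ \text{ in the convex case},\qquad(\mu,q)=(\sqrt p,1)\ \text{ in the non-convex case}.$$

In both cases $\mu^2/q=p$. Let $D$ be a diagonal matrix of size $\lfloor qd\rfloor$ with entries $\pm1$ and trace $\mu d+O(1)$. In the convex case take $D=I$.

For a large constant $C_1$, put $\lambda'=C_1\lambda$ and $J=\lfloor\sqrt{\mu/\lambda'}/16\rfloor$. We assume $J\ge1$, since the lower bounds are otherwise trivial. Define a tridiagonal matrix $\Lambda$ by

$$h^\top\Lambda h=\frac15\sum_{j=1}^J(h_j-h_{j-1})^2+\lambda\|h\|^2,\qquad h=(h_0,\dots,h_J).$$

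Then $0\prec\Lambda\preceq I$. Let $U=(u_0,\dots,u_J)\in\mathbb R^{d\times(J+1)}$ have independent $N(0,1/d)$ entries, and put

$$\Sigma=\big(I+U(\Lambda^{-1}-I)U^\top\big)^{-1}\preceq I.$$

Given $U$, let $X_1,\dots,X_n$ be independent matrices, each with $\lfloor qd\rfloor$ independent $N(0,\Sigma/d)$ rows. Write

$$A_i=X_i^\top DX_i,\qquad B_i=X_i^\top X_i.$$

Draw independent masks $b_i\sim N(0,G^2I/d)$ with $G=Cn$, and let $\bar b$ be their average. Fix a smooth function $\alpha:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. The losses are $\phi_i(w)=\Phi_i(Gw)/(C_1G^2)$, where

$$\Phi_i(x)=\tfrac12\alpha(\|x\|)\,x^\top A_ix+C\big(\|x\|-\tfrac12\big)_+^2+\big\langle b_i-\bar b-\tfrac{\lambda'}4u_0,\ x\big\rangle. \tag{2}$$

We let $d\to\infty$ with $n,\kappa,\varepsilon,R$ and $\lceil M\rceil$ fixed. The sign $\approx$ means that the difference tends to zero in probability, in Euclidean or operator norm. All estimates are uniform over methods. The quantities compared by $\approx$ have all moments bounded uniformly in $d$, so the convergence also holds in mean. Since $U^\top U\approx I$,

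$$\Sigma U\approx U\Lambda,\qquad\Sigma\approx I-U(I-\Lambda)U^\top. \tag{3}$$

**Lemma 2.** With probability $1-o(1)$, the losses satisfy Assumptions 1 and 2, and also Assumption 3 in the convex case. Moreover, every $\varepsilon$-optimal $\hat w$ satisfies $\|G\hat w\|\le1$ and $\langle u_J,G\hat w\rangle\ge1/(100J)$.

**The oracle.** For $x=Gw$, put $v=\alpha(\|x\|)x$. The gradient $\nabla\Phi_i(x)$ is determined by $x$ and three quantities. We perturb each of them.

- To $A_iv+b_i$ we add noise $z\sim N(0,\nu^2I/d)$, drawn in advance for each pass and sample.
- We round $\bar b+\lambda'u_0/4$ to accuracy $\nu$, which takes $O(d\ell)$ bits. We give the result $\tilde b$ to the method as a permanent part of its state.
- The scalar $x^\top A_ix$ matters only when $\|x\|\le2$. We round it to accuracy $\nu$ in a bounded range and call the result a *hint*.

With probability $1-o(1)$, all resulting errors in $\nabla\phi_i$ are at most $\nu$. Fix the seed. We now have a method with $O(S)$ bits that chooses vectors $\|v_t\|\le2$ and observes

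$$Y_t=A_{i_t}v_t+b_{i_t}+z_t. \tag{4}$$

It also observes a hint from a finite set that does not depend on $d$. Let $v_{T+1}$ be the vector $v$ associated with its output. Define

$$h_t=U^\top v_t,\qquad\xi_s=z_s/\nu^2,\qquad K_{ts}=v_t^\top A_{i_s}\xi_s\quad(s<t),$$

and $K_{ts}=0$ for $s\ge t$. With probability $1-o(1)$, all $|K_{ts}|\le C/\nu$.

**Lemma 3 (Linearization).**

(a) There are scalars $\rho_t$, bounded by $CT/\nu$ with probability $1-o(1)$, such that
$$h_t\approx\sum_{s<t}K_{ts}(\Lambda-I)h_s+\rho_te_0.$$

(b) Let $s<t$ lie in one pass. Let $i'_{s+1},\dots,i'_{t-1}$ be distinct indices that are not visited in this pass before step $t$. Put $\omega_r^0=A_{i_s}\xi_s$ for $s\le r<t$. For $k\ge1$, put $\omega_s^k=0$ and
$$\omega_r^k=\omega_{r-1}^k+\frac\mu q\big(A_{i_r}-A_{i'_r}\big)\omega_{r-1}^{k-1}\qquad(s<r<t).$$
Then $v_t^\top\omega_{t-1}^k\approx(K^{k+1})_{ts}$ for every $k\ge0$.

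**Lemma 4 (Memory).** With probability at least $0.8-o(1)$, the steps $1,\dots,T+1$ can be split into $N\le CR\log n$ intervals such that
$$|(K^k)_{ts}|\le CT^3\nu^{-1}4^{-k}$$
whenever $k\ge1$ and $s,t$ lie in the same interval.

**Lemma 5.** For $d\ge d_0(n,\kappa,\varepsilon)$, a method that succeeds on the valid instances (2) has $R\ge c\sqrt{\mu\kappa}/\ell^2$.

*Proof.* We may assume $R\le\sqrt\kappa$. With probability at least $2/3-0.2-o(1)$, the output is $\varepsilon$-optimal and the conclusions of Lemmas 2 and 4 hold. We work on this event.

Write $K=K_0+K_1$, where $K_0$ keeps the diagonal blocks given by the intervals. We use the maximum row sum norm. For $\Xi=(T/\nu)^C=e^{O(\ell)}$,

$$\sum_{k\ge0}2^k\|K_0^k\|\le\Xi,\qquad2\|K_1\|\le\Xi,\qquad\|\rho\|_\infty\le\Xi.$$

A product of copies of $K_0$ and $K_1$ vanishes if it contains $N$ copies of $K_1$. Hence

$$\sum_{k\ge0}2^k\|K^k\|\le\sum_{j<N}\Xi^{2j+1}\le\Xi^{2N}.$$

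Solving the triangular recursion in Lemma 3(a) gives

$$h_{T+1}\approx\sum_{k\ge0}(K^k\rho)_{T+1}(\Lambda-I)^ke_0.$$

The last coordinate of $(\Lambda-I)^ke_0$ is zero for $k<J$, and it is always at most 1 in absolute value. By Lemma 2,

$$\frac1{100J}\le2^{-J}\,\Xi^{2N+1}+o(1).$$

Thus $J\le CR\ell\log n\le CR\ell^2$. ∎

### 4.1 Convex Case

**Theorem 1.** Under Assumptions 1 and 3, for $d\ge d_0(n,\kappa,\varepsilon)$,

$$\frac c{\ell^2}\sqrt{\frac\kappa M}\ \le\ R^*\ \le\ C\ell^3\Big(1+\sqrt{\frac\kappa M}\Big).$$

*Proof.* The lower bound is Lemma 5 with $\mu=p\ge c/M$. For the upper bound, use Lemma 1 with the largest $m\le n/2$ that fits in $S$ bits. This $m$ is at least $cM/\ell$. ∎

With $S=O(d\ell)$, the answer is $\tilde\Theta(\sqrt\kappa)$, the complexity of full-batch accelerated gradient descent. If two gradients per visit were allowed, Algorithm 1 could recompute its table entries. The same memory would then give $\tilde O(1+\sqrt{\kappa/n})$ passes.

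### 4.2 Non-convex Case

**Theorem 2.** Under Assumption 1, for $d\ge d_0(n,\kappa,\varepsilon)$,

$$\frac c{\ell^2}\,\frac{\sqrt\kappa}{M^{1/4}}\ \le\ R^*\ \le\ C\ell^3\Big(1+\frac{\sqrt\kappa}{\min\{M,n^{2/3}\}^{1/4}}\Big).$$

Under Assumptions 1 and 2, the same lower bound holds, and the upper bound holds with $M$ in place of $\min\{M,n^{2/3}\}$.

*Proof.* Apply Lemma 5 with $\mu=\sqrt p\ge c/\sqrt M$. The instances satisfy Assumption 2 by Lemma 2. The upper bounds follow from Lemma 1 with the largest permitted $m$. ∎

The guarantees of dfSDCA, proved for independent sampling, amount to $O(\ell)$ passes when $\kappa=n$ in the convex case and $\kappa=\sqrt n$ in the non-convex case. By Theorems 1 and 2, a one-gradient method that matches either guarantee on shuffled passes needs $nd/\ell^{O(1)}$ bits. No encoding can shrink the table by more than logarithmic factors.

## 5 Conclusion

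We determined the trade-off between bits of memory and passes for one-gradient methods. Up to logarithms, a speedup by a factor $s$ over full-batch acceleration costs $s^2d$ bits for convex losses and $s^4d$ bits for non-convex losses, within the stated ranges.

For general non-convex losses and $M>n^{2/3}$, our bounds differ by a factor of up to $n^{1/12}$, apart from logarithms. The lower bounds use reshuffled passes, finite gradient precision and a dimension threshold that we have not made explicit. They do not cover sampling with replacement. They also leave room for savings on structured losses, such as generalized linear models or globally quadratic functions.

## Appendix A: Proofs

### Proof of Lemma 1

**One exact round.** Put $L=1+\gamma$ in the convex case and $L=2(1+\gamma)^2/\gamma$ otherwise. Let $\eta=c/L$ for a small constant $c$. The choices of $m$ and $\beta$ ensure $m\gamma\ge L/c^2$.

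Let $w^\circ$ minimize $F$, and define

$$e_r=w_r-w^\circ,\qquad\zeta_i=\nabla F_i(w^\circ)-\nabla F_i(\tilde w)+\nabla F(\tilde w),\qquad\varsigma^2=\frac1n\sum_i\|\zeta_i\|^2.$$

The $\zeta_i$ have mean zero. The indices $j_1,\dots,j_m$ are a uniform sample without replacement. Hence the average $\bar\zeta_r$ over the $n-r$ unused indices satisfies

$$\mathbb E\|\bar\zeta_r\|^2=\frac{r\varsigma^2}{(n-r)(n-1)}\le\frac{\varsigma^2}m.$$

Let $V_r$ be the average of $\langle\nabla F_i(w_r)-\nabla F_i(w^\circ),e_r\rangle$ over the unused indices. Then $V_r\ge\frac\gamma2\|e_r\|^2$. This is immediate under Assumption 2 or 3. In the remaining case, the unused losses have a $(2m/n)$-weakly convex average, and $2m/n\le2/\sqrt m\le\beta/2$.

The corresponding average of $\|\nabla F_i(w_r)-\nabla F_i(w^\circ)\|^2$ is at most $LV_r$. This follows from cocoercivity in the convex case and from smoothness otherwise. Therefore

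$$\mathbb E\|e_{r+1}\|^2\le\mathbb E\big[\|e_r\|^2-2\eta V_r-2\eta\langle\bar\zeta_r,e_r\rangle+2\eta^2LV_r\big]+2\eta^2\varsigma^2.$$

Using $2|\langle\bar\zeta_r,e_r\rangle|\le V_r/2+4\|\bar\zeta_r\|^2/\gamma$ and summing, we obtain

$$\frac1m\sum_{r<m}\mathbb EV_r\le\frac{2\|e_0\|^2}{\eta m}+\Big(\frac8{m\gamma}+4\eta\Big)\varsigma^2\le2c\gamma\|e_0\|^2+\frac{12c\,\varsigma^2}L. \tag{5}$$

In the non-convex case, $\varsigma^2\le(1+\gamma)^2\|e_0\|^2$. By (5), a round multiplies the expected squared distance to $w^\circ$ by at most $16c$.

In the convex case, let $\Delta_i(w)=F_i(w)-F_i(w^\circ)-\langle\nabla F_i(w^\circ),w-w^\circ\rangle$. These functions average to $\Delta=F-F(w^\circ)$. They are nonnegative and $L$-smooth, so

$$\Delta_i(w')\le2\Delta_i(w)+L\|w'-w\|^2.$$

Also $\mathbb E\Delta_{j_{r+1}}(w_r)\le\mathbb EV_r$. For $s\le r$, let $w'_r$ be the iterate obtained by exchanging $j_s$ and $j_{r+1}$. Then $\mathbb E\Delta_{j_s}(w_r)=\mathbb E\Delta_{j_{r+1}}(w'_r)$. The steps are nonexpansive, so $\mathbb E\|w'_r-w_r\|^2\le4\eta^2\mathbb E\|g_s\|^2$. It follows that

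$$\mathbb E\Delta(w_r)\le2\mathbb EV_r+\frac{4L\eta^2}n\sum_{s\le m}\mathbb E\|g_s\|^2.$$

Now use (5) together with

$$\mathbb E\|g_s\|^2\le2L\,\mathbb EV_{s-1}+2\varsigma^2,\qquad\varsigma^2\le2L\Delta(\tilde w),\qquad\gamma\|e_0\|^2\le2\Delta(\tilde w).$$

A round multiplies the expected value of $\Delta$ by $O(c)$. Choose $c$ so that both contraction factors are at most $1/4$.

**Finite precision.** Round all answers and iterates to the grid $\nu\mathbb Z^d/\sqrt d$, and add the rounded answers exactly. Then $w_r$ still depends on the two orders only through $j_1,\dots,j_r$. Each direction $g_r$ is perturbed by $O(\nu/\eta)=O(n\nu)$.

In the convex case, nonexpansiveness bounds the change in the returned point by $O(m\nu)$. In the non-convex case, include the perturbation in $\zeta_{j_r}$ when deriving (5). Either way, a round contracts its error measure by $1/2$, up to an additive $\mathrm{poly}(n)\nu^2$.

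**The outer loop.** The envelope $\min_w\{P(w)+\frac\beta2\|w-y\|^2\}$ is $\beta$-smooth and $(\lambda\beta/\gamma)$-strongly convex in $y$. Its minimizer is $w^*$, its gradient is $\beta(y-w^\circ)$, and its gap at 0 is at most $\kappa/2$. Algorithm 2 is Nesterov's method on this envelope, with gradient errors $\beta(w^\circ-x_k)$.

By Lemma 7, the centers have norm at most $\mathrm{poly}(n\kappa)$ as long as all earlier subproblems were solved to distance $\sqrt\nu$. Markov's inequality and a union bound show that all subproblems reach this distance with probability at least $0.9$. Lemma 7 then makes the output $\varepsilon$-optimal, since $c_0$ is large.

The one-step estimate also shows that, with probability at least $0.9$, all stored vectors have norm at most $\varepsilon^{-C}$. We abort otherwise. A ball of that radius contains $e^{O(d\ell)}$ grid points, and we store $m+O(1)$ vectors. ∎

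### Proof of Lemma 2

We work on the event of Lemma 6(b). The first term of (2) has Hessian bounded by an absolute constant, and its Hessian equals $A_i$ on the unit ball. The second term is convex, with Hessian at least $CI$ outside the unit ball. Hence an average of the $\Phi_i$ is convex whenever the same average of the $A_i$ is positive semidefinite. This gives the convexity claims. With probability $1-o(1)$ all $\|b_i\|\le2G$, so a large $C_1$ gives the rest of Assumption 1.

Let $\bar A$ be the average of the $A_i$, and put $x^*=\frac{\lambda'}4(\bar A+\lambda'I)^{-1}u_0$. Since $\|x^*\|<1/2$, we have $x^*=Gw^*$. Let $h=U^\top x^*$ and $y=U\mathbf1$. By (3), Lemma 6(b) and Cauchy–Schwarz,

$$h_0\ge\frac{\lambda'}4\,\frac{\langle u_0,y\rangle^2}{y^\top(\bar A+\lambda'I)y}\ge\frac1{12(J+1)}-o(1),$$

$$\frac{\lambda'}4h_0=x^{*\top}(\bar A+\lambda'I)x^*\ge\frac\mu2h^\top\Lambda h-o(1)\ge\frac{\mu(h_0-h_J)^2}{10J}-o(1).$$

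Consequently,

$$(h_0-h_J)^2\le30J(J+1)\frac{\lambda'}\mu h_0^2+o(1)\le\frac{h_0^2}4+o(1),$$

so $h_J\ge1/(49J)$ with probability $1-o(1)$. An $\varepsilon$-optimal point satisfies $\|G\hat w-x^*\|^2\le2G^2\kappa\varepsilon\le C/(n\kappa^2)$. The claims follow because $J\le\sqrt\kappa$ and $n\ge n_0$. ∎

### Proof of Lemma 3

Fix the order, and replace the hints by a fixed sequence. The actual run agrees with one of these runs, and their number does not depend on $d$. It therefore suffices to treat each of them.

Now $v_t$ is a function of $\tilde b$ and $Y_1,\dots,Y_{t-1}$. The noise $z_s$ is independent of the instance, the other noises and $v_1,\dots,v_s$. We repeatedly use that $y^\top z_s\approx0$ when $y$ is independent of $z_s$ and has bounded moments.

**Integration by parts.** Fix $t$, and condition on the masks and $u_0$. By (4), the joint density of $(u_1,\dots,u_J,X_1,\dots,X_n,Y_1,\dots,Y_{t-1})$ is proportional to $e^{-d\mathcal H}$, where

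$$\mathcal H=\frac{\|U\|_F^2}2+\frac12\sum_i\operatorname{tr}(B_i\Sigma^{-1})+\frac{n\lfloor qd\rfloor}{2d}\log\det\Sigma+\frac1{2\nu^2}\sum_{s<t}\|Y_s-b_{i_s}-A_{i_s}v_s\|^2.$$

When the $Y_s$ are fixed, all queries are constants. We can therefore differentiate in $U$ and $X_i$ without differentiating the method.

For a vector field $\mathcal V$ in these variables, put $\mathcal F=\partial_{\mathcal V}\mathcal H-d^{-1}\operatorname{div}\mathcal V$. Integration by parts gives

$$\mathbb E\mathcal F^2=d^{-1}\,\mathbb E\,\partial_{\mathcal V}\mathcal F.$$

For the fields below, $|\partial_{\mathcal V}\mathcal F|$ is bounded by a polynomial, independent of $d$, in Euclidean and operator norms with bounded moments. Hence $\mathcal F\approx0$.

First move $u_j$, for $j\ge1$, in the direction $v_t$. This gives

$$v_t^\top u_j+\sum_iv_t^\top(B_i-q\Sigma)U(\Lambda^{-1}-I)e_j\approx0. \tag{6}$$

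Next let $x$ be a vector that does not depend on $X_i$ in these coordinates. Move $X_i$ in the direction $X_iv_tx^\top\Sigma$. The divergence is $\lfloor qd\rfloor\,x^\top\Sigma v_t$, and $A_i$ moves by $\Sigma xv_t^\top A_i+A_iv_tx^\top\Sigma$. Thus

$$v_t^\top(B_i-q\Sigma)x\approx\sum_{s<t:\,i_s=i}\big[(\xi_s^\top\Sigma x)(v_t^\top A_iv_s)+(v_t^\top A_i\xi_s)(v_s^\top\Sigma x)\big]. \tag{7}$$

The direction $DX_iv_tx^\top\Sigma$, together with $D^2=I$, similarly gives

$$v_t^\top(A_i-\mu\Sigma)x\approx\sum_{s<t:\,i_s=i}\big[(\xi_s^\top\Sigma x)(v_t^\top B_iv_s)+(v_t^\top B_i\xi_s)(v_s^\top\Sigma x)\big]. \tag{8}$$

**Part (a).** Apply (7) to the columns of $U$. The first term of each summand is negligible, so by (3),

$$\sum_iv_t^\top(B_i-q\Sigma)U\approx\sum_{s<t}K_{ts}h_s^\top\Lambda.$$

Substituting in (6) proves the recursion in coordinates $1,\dots,J$. Define $\rho_t$ to be the discrepancy in coordinate 0. Its bound follows from $|K_{ts}|\le C/\nu$.

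**Part (b).** We first show that if $r$ is the last visit to $i$ before $t$, then

$$\frac\mu q\,v_t^\top B_i\xi_r\approx K_{tr}. \tag{9}$$

Write every noise as a sum $z'+z''$ of two independent, identically distributed Gaussians. Condition on all the $z''$. Then (7) and (8) hold with $2z'_s/\nu^2$ in place of $\xi_s$. For $x=z''_r$, their right sides are negligible by independence. Exchanging the two halves and adding gives

$$v_t^\top B_i\xi_r\approx q\,v_t^\top\Sigma\xi_r,\qquad v_t^\top A_i\xi_r\approx\mu\,v_t^\top\Sigma\xi_r.$$

This proves (9).

Now induct on $k$. The case $k=0$ is the definition of $K$. For $s<r<t$, let $x=\omega_{r-1}^{k-1}$. Since $z_s=Y_s-b_{i_s}-A_{i_s}v_s$, this vector involves neither $X_{i_r}$ nor $X_{i'_r}$ in the coordinates above. So (8) applies to both indices.

The vector $x$ is obtained by applying a matrix independent of the noises to $z_s$. Hence $\Sigma x\approx x$ by (3). For the same reason, $\xi_{r'}^\top\Sigma x\approx0$ for $r'\ne s$, and $v_{r'}^\top\Sigma x\approx0$ for $r'<s$.

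Apart from step $r$, all visits to $i_r$ or $i'_r$ before $t$ precede $s$. Equations (8) and (9) therefore give

$$\frac\mu q\,v_t^\top(A_{i_r}-A_{i'_r})x\approx K_{tr}\,v_r^\top x\approx K_{tr}(K^k)_{rs}.$$

Summing over $r$ completes the induction. ∎

### Proof of Lemma 4

**Step 1: windows.** We generate each pass in windows. If $n'\ge4$ samples remain, put $H=\lfloor n'/4\rfloor$ and draw a uniformly random list of $2H$ disjoint ordered pairs $(i_r^+,i_r^-)$ from them. Independent fair signs $\chi_1,\dots,\chi_H$ select the next $H$ arrivals, $i_r=i_r^{\chi_r}$. Let $i'_r$ be the other member of pair $r$.

The last three samples of a pass form windows of length one. This procedure produces a uniform order and $O(\log n)$ windows per pass.

Consider one window generated by pairs, and number its steps $1,\dots,H$. All conditional laws below also condition on $U$, the earlier order and the list of pairs. Let $\sigma$ be the state at the start of the window, including $\tilde b$. Let $\mathcal D_r$ consist of the matrices, masks and current-pass noises of pair $r$. The $\mathcal D_r$ are independent.

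**Step 2: information about one pair.** Write $\mathcal D=(\mathcal D_1,\dots,\mathcal D_H)$, and let $\mathcal D_{-r}$ omit the $r$-th entry. Define

$$\iota_r=\log\frac{\Pr(\sigma\mid\mathcal D)}{\Pr(\sigma\mid\mathcal D_{-r})},\qquad\theta_r=\min\Big\{1,\ \frac1n\Big\lceil1+\frac{n\max(\iota_r,0)}d\Big\rceil\Big\}.$$

Let $I_j=I(\sigma;\mathcal D_j\mid\mathcal D_1,\dots,\mathcal D_{j-1})$, averaged over the conditioning variables. Independence and the symmetry of the list give $I_1\le\dots\le I_{2H}$ and $\mathbb E\iota_r=I_H$. The chain rule gives

$$HI_H\le\sum_{j>H}I_j\le CS.$$

Since $\Pr(\iota_r<-y)\le e^{-y}$, the negative part of $\iota_r$ has mean at most 1. Thus

$$\mathbb E\sum_{r\le H}\theta_r\le CM. \tag{10}$$

Let $\tau$ record all the $\theta_r$. For every sequence $\chi$, let it also record the hints in the window and the signs of all the numbers $v_t^\top\omega_{t-1}^k$ of Lemma 3(b), for $s<t\le H$ and $k\le H$. Then $\tau$ is a function of $(\sigma,\mathcal D)$, and its number of possible values is bounded independently of $d$.

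Fix $\chi$. Let $Y_r^\pm$ be the two answers that the method would receive at step $r$ if $i_r^\pm$ arrived. Let $\mathcal G_r$ be the sigma-field generated by

$$\sigma,\quad\tau,\quad Y_1^\pm,\dots,Y_r^\pm,\quad\mathcal D_{r+1},\dots,\mathcal D_H.$$

These sigma-fields decrease with $r$. The definition of $\mathcal G_r$ involves only $\chi_1,\dots,\chi_{r-1}$.

Let $\Gamma_r$ be the matrix formed by stacking $X_{i_r^+}$ and $X_{i_r^-}$, and put $Z_r=\frac\mu q(A_{i_r^+}-A_{i_r^-})$.

**Step 3: concentration.** We claim that for any $\mathcal G_r$-measurable vectors $\varphi,\psi$, with probability $1-o(1)$,

$$\|\Gamma_r\varphi\|^2\le C(q+\theta_r)\|\varphi\|^2,\qquad|\varphi^\top Z_r\psi|\le C\frac\mu q\big(\sqrt{q\theta_r}+\theta_r\big)\|\varphi\|\|\psi\|. \tag{11}$$

We may restrict to the event that $\|X_i\|\le3$, $\|b_i\|\le2G$ and $\|z\|\le2\nu$ for both members of the pair. This settles the case $\theta_r=1$.

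Otherwise, fix a value of $\tau$ with $\theta_r=\theta<1$. After substituting this value, the two queries at step $r$ are functions of $(\sigma,\mathcal D_{-r})$. The vectors $\varphi,\psi$ are functions of $(\sigma,\mathcal D_{-r},Y_r^\pm)$. We change the measure twice.

1. When $\tau$ has this value, $\iota_r\le\theta d$. At the cost of a factor $e^{\theta d}$, we may take $\mathcal D_r$ independent of $(\sigma,\mathcal D_{-r})$.
2. Each $Y_r^\pm$ is then an independent mask shifted by a vector of norm at most 20. On our event, the joint density ratio of the shifted and unshifted masks is at most $e^{Cd/G}\le e^{d/n}\le e^{\theta d}$. At this further cost, we may remove the shifts.

Now $\varphi,\psi$ are independent of $\Gamma_r$. By Lemma 6(a), inequality (11) fails with probability at most $Ce^{-3\theta d}$. Under the original law, this value of $\tau$ therefore contributes at most $Ce^{-d/n}$. A union bound over $\tau$ proves the claim.

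**Step 4: a decreasing potential.** Choose a large constant $a_0$, then $a\ge Ca_0$, and finally $c_1\le1/(2a)$. Thus $ap\le1/2$. Fix $s<t$ in the window, and let

$$\mathcal E=\Big\{\sum_{s<r<t}\theta_r\le\frac1{ap}\Big\}.$$

This event is determined by $\tau$. Define

$$Q_r=\begin{cases}ap\,\theta_rI,&\theta_r\le q,\\ \min\{a\theta_r,a_0\}\,\Gamma_r^\top\Gamma_r,&\theta_r>q,\end{cases}\qquad W_r=I+\sum_{r<r'<t}Q_{r'}.$$

The second case occurs only for convex losses, where $\mu=q=p$. The matrix $W_r$ is $\mathcal G_r$-measurable and does not depend on $\chi$. On $\mathcal E$, Lemma 6(b) gives, with probability $1-o(1)$,

$$\|W_r\|\le Ca_0,\qquad\|\Gamma_rW_r\Gamma_r^\top\|\le C\qquad(s\le r<t), \tag{12}$$

where $C$ does not depend on $a$ or $a_0$.

Let $x$ be $\mathcal G_{r-1}$-measurable, vanish outside $\mathcal E$, and have bounded moments. Put $\bar x=\mathbb E[x\mid\mathcal G_r]$ and $y=\mathbb E[Z_rx\mid\mathcal G_r]$. We claim

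$$16\,\mathbb E\,y^\top W_ry\le\mathbb E\|x-\bar x\|^2+\mathbb E\,x^\top Q_rx+o(1). \tag{13}$$

We may restrict to each of the finitely many values $\theta_r=\theta$. The exceptional events in (11) and (12) contribute $o(1)$ by Hölder's inequality. There are three cases.

*Case $\theta\le q$.* We have $\mathbb E\|y\|^2=\mathbb E\,y^\top Z_r\bar x+\mathbb E\,y^\top Z_r(x-\bar x)$. By (11),

$$|y^\top Z_r\bar x|\le C\sqrt{p\theta}\,\|y\|\|\bar x\|,\qquad\|Z_ry\|\le C\frac\mu q\|\Gamma_ry\|\le C\sqrt p\,\|y\|.$$

Hence $\mathbb E\|y\|^2\le Cp\,(\theta\,\mathbb E\|x\|^2+\mathbb E\|x-\bar x\|^2)+o(1)$. Together with (12), $a\ge Ca_0$ and $ap\le1$, this gives (13).

*Case $q<\theta\le a_0/a$.* Here $\mathbb E\|y\|^2=\mathbb E\,y^\top Z_rx\le\mathbb E\|\Gamma_ry\|\|\Gamma_rx\|$. By (11),

$$\mathbb E\|y\|^2\le C\theta\,\mathbb E\|\Gamma_rx\|^2+o(1).$$

Again (12) and $a\ge Ca_0$ give (13).

*Case $\theta>\max\{q,a_0/a\}$.* By Jensen's inequality and the second bound in (12),

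$$\mathbb E\,y^\top W_ry\le\mathbb E\,x^\top Z_rW_rZ_rx\le C\,\mathbb E\|\Gamma_rx\|^2+o(1).$$

This gives (13) because $a_0\ge16C$.

Now put $x_r^k=\mathbf1_{\mathcal E}\,\mathbb E[\omega_r^k\mid\mathcal G_r]$, with $x_r^{-1}=0$. Since $Z_r$ is $\mathcal G_{r-1}$-measurable,

$$x_r^k=\mathbb E[x_{r-1}^k\mid\mathcal G_r]+\chi_r\,\mathbb E[Z_rx_{r-1}^{k-1}\mid\mathcal G_r].$$

Neither conditional expectation depends on $\chi_r$. We now average over $\chi$ as well, and set

$$\Psi_r=\sum_{k\ge0}16^k\,\mathbb E\,(x_r^k)^\top W_rx_r^k.$$

The sum is finite, and the cross terms containing $\chi_r$ vanish. Apply (13) to each $x=x_{r-1}^k$. Since $W_r\succeq I$ is $\mathcal G_r$-measurable,

$$\mathbb E\,\bar x^\top W_r\bar x+\mathbb E\|x-\bar x\|^2\le\mathbb E\,x^\top W_rx.$$

As $W_r+Q_r=W_{r-1}$, we obtain $\Psi_r\le\Psi_{r-1}+o(1)$. Also $\Psi_s\le C/\nu^2$.

For fixed $\chi$, both $v_t$ and the sign of $v_t^\top\omega_{t-1}^k$ are $\mathcal G_{t-1}$-measurable. Lemma 3(b) therefore yields

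$$\mathbb E\big[\mathbf1_{\mathcal E}\,|(K^{k+1})_{ts}|\big]\le2\,\mathbb E\|x_{t-1}^k\|+o(1)\le C\nu^{-1}4^{-k}+o(1). \tag{14}$$

**Step 5: the intervals.** Split each window greedily into intervals on which $\sum\theta_r\le1/(ap)$. Every interval except the last has sum at least $1/(2ap)$. Let step $T+1$ form its own interval.

By (10) and $pM\le C_2$, the expected number of intervals is $O(R\log n)$. Markov's inequality gives $N\le CR\log n$ with probability at least $0.9$. Finally, multiply (14) by $4^{k+1}$ and sum over the at most $T^3$ relevant triples $(s,t,k)$. A second application of Markov's inequality gives all the stated bounds on $K^k$ with probability at least $0.9-o(1)$. ∎

## Appendix B: Extra Lemmas

**Lemma 6 (Gaussian estimates).** Condition on $U$.

(a) Fix vectors $\varphi,\psi$, an index set $\mathcal I$ and $\theta>0$. With probability at least $1-2e^{-\theta d}$,
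$$\Big|\varphi^\top\sum_{i\in\mathcal I}(A_i-\mathbb EA_i)\psi\Big|\le C\big(\sqrt{q|\mathcal I|\theta}+\theta\big)\|\Sigma^{1/2}\varphi\|\|\Sigma^{1/2}\psi\|.$$
The same holds for the $B_i$.

(b) With probability $1-o(1)$, the following hold for all $i\ne j$, all weights $a_i\ge0$ and all $|\mathcal I|\ge n/2$:
$$\|X_i\|\le3,\qquad\|X_iX_j^\top\|\le C\sqrt q,$$
$$\Big\|\sum_ia_iB_i\Big\|\le C\Big(\max_ia_i+q\sum_ia_i\Big),\qquad\frac\mu2\Sigma\preceq\frac1{|\mathcal I|}\sum_{i\in\mathcal I}A_i\preceq2\mu\Sigma.$$

*Proof.* Part (a) is Bernstein's inequality [24, Theorem 2.8.1] for independent signed products of two Gaussians.

A standard Gaussian $k\times k'$ matrix has norm at most $\sqrt k+\sqrt{k'}+y$, except with probability $2e^{-cy^2}$ [24, Corollary 7.3.3]. This gives the first bound in (b). It gives the second after conditioning on $X_j$, whose rank is at most $qd$.

For the other two bounds, apply (a) with constant $\theta$ to a net of the unit sphere in the coordinates $\Sigma^{1/2}\varphi$, and take a union bound over all index sets. We obtain $\|\sum_{i\in\mathcal I}B_i\|\le C(1+q|\mathcal I|)$ for every $\mathcal I$. Integrating over the level sets of the weights gives the third bound. In the last bound, the deviation from $\mu\Sigma$ lies between $\pm\big(C\sqrt{q/n}+C/n+o(1)\big)\Sigma$. This coefficient is at most $\mu/2$ because $\mu^2/q=p\ge C_2/n$. ∎

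**Lemma 7** ([23, Proposition 4]). Let $g$ be $L$-smooth and $\lambda_0$-strongly convex, and put $\varrho=\lambda_0/L$. Starting from $y_0=x_0$, let

$$x_k=y_{k-1}-\frac1L\big(\nabla g(y_{k-1})+\delta_k\big),\qquad y_k=x_k+\frac{1-\sqrt\varrho}{1+\sqrt\varrho}(x_k-x_{k-1}).$$

Then

$$\sqrt{g(x_k)-\min g}\le(1-\sqrt\varrho)^{k/2}\sqrt{2\big(g(x_0)-\min g\big)}+\sqrt{2/\lambda_0}\sum_{j\le k}\|\delta_j\|.$$
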